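\documentclass[aps,pre,onecolumn,amssymb,amsmath,nofootinbib]{revtex4}
\usepackage{bm}
\usepackage{amsthm}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}

\title{Unitarily invariant sums of random matrices: an elementary proof of the joint law of eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the formula of Burda, Livan and Vivo for the joint law of the eigenvalues of $\mathbf{S}=\sum_{i=1}^M\mathbf{U}_i\mathbf{D}_i\mathbf{U}_i^\dagger$. Here the $\mathbf{U}_i$ are independent $N\times N$ Haar unitary matrices, and the $\mathbf{D}_i$ are real diagonal matrices with simple spectrum, independent of the $\mathbf{U}_i$. The proof uses one integration by parts, the Leibniz rule, the concentration of an exponential weight at its maxima, and Fourier inversion in $\mathbb{R}^N$. It assumes neither the Harish-Chandra--Itzykson--Zuber integral, which is obtained along the way, nor the Jacobian of the spectral decomposition. The formula holds for all $N$ and $M$ in the sense of distributions, with an explicit constant. For independent diagonal entries with densities, it also holds almost everywhere under Gaussian summation. Finally, for $N=2$ and i.i.d.\ diagonal entries of finite nonzero variance, we show that the rescaled spacing converges in law to the $\beta=2$ Wigner surmise as $M\to\infty$. This corrects the unitary scaling function in the arXiv version of their paper.
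\end{abstract}

\maketitle

\section{Foreword}

Conjugate the matrix $\mathrm{diag}(a_1,a_2)$, $a_1\neq a_2$, by a Haar unitary matrix and keep only the diagonal $\bm y$ of the result. By Archimedes' theorem on the sphere, $\bm y$ is uniform on the segment from $(a_2,a_1)$ to $(a_1,a_2)$. The average of a derivative along this segment therefore sees only the eigenvalues:
\[
\big\langle(\partial_1-\partial_2)f(\bm y)\big\rangle=\frac{f(a_1,a_2)-f(a_2,a_1)}{a_1-a_2}\ .
\]
For larger matrices the law of the diagonal is complicated. The reader may like to look for an $N\times N$ version of this identity without computing that law. As a hint, the diagonal of a hermitian matrix is never longer than its vector of eigenvalues, and is equally long only if the matrix is diagonal.

\section{Introduction}

The spectrum of a sum of hermitian matrices depends on the relative position of their eigenvectors. When these positions are uniformly random, its law can be found exactly. Burda, Livan and Vivo \cite{BLV} did this for the $N\times N$ ensemble
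\be
\mathbf{S}=\sum_{i=1}^M\mathbf{U}_i\mathbf{D}_i\mathbf{U}_i^\dagger\ ,\qquad \mathbf{D}_i=\mathrm{diag}(\bm\lambda^{(i)})\ ,\label{defS}
\ee
where the $\mathbf{U}_i$ are Haar unitary matrices, independent of each other and of the spectra $\bm\lambda^{(i)}\in\mathbb{R}^N$. In their model all the $\lambda^{(i)}_j$ are independent, with densities $p^{(i)}$. Their main result is a formula for the joint probability density (jpd) of the eigenvalues of $\mathbf{S}$. Our aim is to prove it from first principles, as simply as we can.

We write $\langle\cdot\rangle$ for expectation and $|\cdot|$ for the Euclidean norm, and we set
\[
\Delta(\bm x)=\prod_{j<k}(x_j-x_k)\ ,\qquad d=\frac{N(N-1)}{2}\ ,\qquad c_N=\prod_{k=1}^N k!\ ,\qquad \kappa_N=\frac{c_N}{\im^{d}\,N!}\ .
\]

\begin{theorem}
Let $N,M\geq1$. Let the spectra $\bm\lambda^{(1)},\dots,\bm\lambda^{(M)}$ in \eqref{defS} have any joint law under which each of them has distinct entries almost surely. Then the eigenvalues $\bm\nu$ of $\mathbf{S}$, listed in uniformly random order, have the law
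\be
\mathcal{P}(\bm\nu)=\frac{\kappa_N^{M-1}}{(2\pi)^N(N!)^2}\,\Delta(\bm\nu)\left\langle\int_{\mathbb{R}^N}\de\bm t\,\frac{\det(\ex^{-\im\nu_jt_k})}{\Delta(\bm t)^{M-1}}\prod_{i=1}^M\frac{\det(\ex^{\im\lambda_j^{(i)}t_k})}{\Delta(\bm\lambda^{(i)})}\right\rangle\label{jpd}
\ee
in the sense of tempered distributions. That is, for every Schwartz function $h$, one obtains $\langle h(\bm\nu)\rangle$ by integrating $h$ against the right-hand side, with the $\bm\nu$-integral done first. The $\bm t$-integral and the average over the spectra then converge absolutely and may be done in either order.
\end{theorem}

For the model of \cite{BLV}, this is their Eq.~(4) with its normalization.\footnote{Equation numbers and statements attributed to \cite{BLV} refer to its arXiv version.} If all the $p^{(i)}$ coincide, the average factorizes into an $M$th power, which gives their Eq.~(5). The $\bm t$-integral does need an interpretation, since for $M=1$ it produces delta functions, as it does in \cite{BLV}. Appendix \ref{pointwise} adds a pointwise version for their model.

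\subsection{Earlier proofs}

Sums of randomly rotated matrices were already studied by Dooley, Repka and Wildberger \cite{DRW}. The derivations of \eqref{jpd} and its variants that we know follow two lines.
\begin{itemize}
\item Fourier analysis on the space of hermitian matrices. This is the method of \cite{BLV}; see also \cite{Zuber,Faraut,ZKF}, and the compact treatment by Kuijlaars and Rom\'an \cite{KR}.
\item The \emph{derivative principle} \cite{Heckman,CDKW,MZB,KZ}, which recovers the eigenvalue law of an invariant matrix from the law of its diagonal. Since diagonals add, it applies at once to sums \cite{ZX,KZ}.
\end{itemize}
Both are short once the Harish-Chandra--Itzykson--Zuber (HCIZ) formula \cite{HC,IZ} is granted, and that formula contains the difficulty. A complete proof along either line includes a proof of it, such as one of those in Table~\ref{table}.

\begin{table}[h]
\begin{tabular}{|p{4.3cm}|p{10.3cm}|}
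\hline
Route & Main ingredients\\
\hline
Invariant operators \cite{HC,McS2} & Radial parts of all invariant constant-coefficient operators; solution of their joint eigenvalue problem\\
\hline
Heat flow \cite{IZ,McS1} & Radial Laplacian; uniqueness for the heat equation; a Jacobian or a Hessian to identify the initial data\\
\hline
Characters \cite{IZ} & Character and dimension formulas; Schur orthogonality\\
\hline
Localization \cite{DH,BT} & Symplectic form on the orbit; Duistermaat--Heckman theorem; weights at the fixed points\\
\hline
Induction on $N$ \cite{Shat} & Interlacing; joint density of the eigenvalues of a corner\\
\hline
Complex matrices \cite{EPF,Mig} & Jacobian of the Schur decomposition; Gaussian integrals or reproducing kernels\\
\hline
This paper & One integration by parts; the Leibniz rule; concentration at a maximum\\
\hline
\end{tabular}
\caption{Routes to the HCIZ formula, and hence to \eqref{jpd}.}\label{table}
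\end{table}

\subsection{The present proof}

We follow the second line, but prove the derivative principle directly. An integration by parts shows that the relevant average changes only by a known factor when the test function is multiplied by $\ex^{\tau|\bm x|^2}$. For large $\tau$ this weight forces the matrix to be diagonal. Laplace's method would now call for local coordinates, a Hessian and the volume of the orbit. We avoid all three by dividing by the same average for the test function $\Delta$, which is a known constant. The only properties of the Haar measure that enter are its invariance and its positivity on nonempty open sets.

Several ingredients are old. The Lemma below is a known statement, equivalent to the HCIZ formula. Its first step is a standard Ward identity (see \cite{DM} for a recent account). Its second step is the Fourier transform of Harish-Chandra's formula for the radial Laplacian \cite{HC}. Deforming an integral until it concentrates is the idea behind the localization arguments of Bismut and Witten \cite{Bismut,Witten,BT}, and it is close to the short-time limit in the heat-flow proof \cite{IZ,McS1}. What we have not seen elsewhere is the deformation of scalar test functions of the diagonal, followed by the division that removes the local computation.

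Section \ref{secjpd} contains the whole proof of the Theorem. Section \ref{secspacing} revisits the limit $M\to\infty$ at $N=2$, where the unitary statement of \cite{BLV} needs a correction, and Section \ref{conclusions} concludes. We do not treat the finite-$M$ spacing calculations of \cite{BLV}, nor the universality for $N\to\infty$ conjectured there (on the latter, see \cite{CL}).

\section{The jpd of eigenvalues from the diagonal entries}\label{secjpd}

\subsection{A single rotated matrix}

Let $\Delta(\partial)=\prod_{j<k}(\partial_j-\partial_k)$. The polynomial $\Delta$ is a signed sum of $N!$ monomials, whose exponents are the permutations of $0,\dots,N-1$. Hence $\Delta(\partial)\Delta=N!\prod_{k<N}k!=c_N$.

\begin{lemma}
Let $\bm a\in\mathbb{R}^N$ have distinct entries, let $\mathbf{U}$ be Haar unitary, and let $\bm y$ be the diagonal of $\mathbf{X}=\mathbf{U}\,\mathrm{diag}(\bm a)\,\mathbf{U}^\dagger$. For every smooth antisymmetric $f:\mathbb{R}^N\to\mathbb{C}$,
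\be
\big\langle\Delta(\partial)f(\bm y)\big\rangle=c_N\,\frac{f(\bm a)}{\Delta(\bm a)}\ .\label{key}
\ee
\end{lemma}

\begin{proof}
Write $L[f]$ for the left-hand side, for any smooth $f$, antisymmetric or not. Computing $\mathrm{Tr}\,\mathbf{X}^2$ in two ways gives
\be
|\bm y|^2+2\sum_{j<k}|X_{jk}|^2=|\bm a|^2\ .\label{pyth}
\ee

\emph{Step 1: integration by parts.} For $j<k$ and smooth $g$,
\be
\big\langle(y_j-y_k)\,g(\bm y)\big\rangle=\big\langle|X_{jk}|^2\,(\partial_j-\partial_k)g(\bm y)\big\rangle\ .\label{ward}
\ee
To see this, conjugate $\mathbf{X}$ by a real rotation of angle $\theta$ in the $(j,k)$ plane. With $r=\mathrm{Re}\,X_{jk}$, the derivatives at $\theta=0$ are
\[
\dot y_j=2r\ ,\qquad \dot y_k=-2r\ ,\qquad \dot r=y_k-y_j\ ,
\]
and the other $y_l$ do not move. The average $\langle r\,g(\bm y)\rangle$ does not depend on $\theta$. Differentiating it gives \eqref{ward} with $2r^2$ in place of $|X_{jk}|^2$. Conjugation by a suitable diagonal unitary matrix fixes $\bm y$ and multiplies $X_{jk}$ by $\im$, so the same identity holds with $2(\mathrm{Im}\,X_{jk})^2$. The mean of the two is \eqref{ward}.

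\emph{Step 2: the Leibniz rule.} Put $\Delta_{jk}(\bm x)=\Delta(\bm x)/(x_j-x_k)$. Then
\[
\Delta(\partial)\big(|\bm x|^2f\big)=|\bm x|^2\,\Delta(\partial)f+2\sum_{j<k}(x_j-x_k)\,\Delta_{jk}(\partial)f+(\nabla^2\Delta)(\partial)f\ ,
\]
according as zero, one or two derivatives fall on $|\bm x|^2$. The last term vanishes, because $\nabla^2\Delta$ is antisymmetric, hence divisible by $\Delta$, and has lower degree. Evaluate at $\bm y$, average, and apply \eqref{ward} with $g=\Delta_{jk}(\partial)f$. By \eqref{pyth},
\be
L\big[|\bm x|^2f\big]=\Big\langle\Big(|\bm y|^2+2\sum_{j<k}|X_{jk}|^2\Big)\Delta(\partial)f(\bm y)\Big\rangle=|\bm a|^2L[f]\ .\label{eigen}
\ee
So $u(\tau)=L[\ex^{\tau|\bm x|^2}f]$ satisfies $u'=|\bm a|^2u$, and therefore
\be
L[f]=\ex^{-\tau|\bm a|^2}L\big[\ex^{\tau|\bm x|^2}f\big]\qquad\text{for all real }\tau\ .\label{deform}
\ee

\emph{Step 3: concentration.} Let $f$ be antisymmetric and let $\tau\to+\infty$. Moving $\ex^{\tau|\bm x|^2}$ to the left of $\partial_j-\partial_k$ adds $2\tau(x_j-x_k)$ to this operator. Thus
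\[
\Delta(\partial)\big(\ex^{\tau|\bm x|^2}f\big)=(2\tau)^d\,\ex^{\tau|\bm x|^2}\big(\Delta(\bm x)f(\bm x)+O(1/\tau)\big)\ ,
\]
uniformly for $|\bm x|\leq|\bm a|$. Let $\langle\cdot\rangle_\tau$ be the average for the probability measure proportional to $\ex^{\tau|\bm y|^2}\de\mathbf{U}$. Then \eqref{deform} becomes
\be
L[f]=Z_\tau\Big(\big\langle\Delta(\bm y)f(\bm y)\big\rangle_\tau+O(1/\tau)\Big)\ ,\label{tilt}
\ee
where $Z_\tau=(2\tau)^d\langle\ex^{\tau(|\bm y|^2-|\bm a|^2)}\rangle$ is positive and does not depend on $f$.

By \eqref{pyth}, $|\bm y|^2$ attains its maximum $|\bm a|^2$ exactly at those $\mathbf{U}$ for which $\mathbf{X}$ is diagonal. The weighted measure concentrates on this set. Indeed, outside any open neighborhood of it, compactness gives $|\bm y|^2\leq|\bm a|^2-2\delta$ for some $\delta>0$, while $|\bm y|^2>|\bm a|^2-\delta$ on a set of positive Haar measure. The mass outside the neighborhood is therefore $O(\ex^{-\tau\delta})$.

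When $\mathbf{X}$ is diagonal, $\bm y$ is a permutation of $\bm a$. The product $\Delta\cdot f$ is continuous and symmetric, so $\langle\Delta(\bm y)f(\bm y)\rangle_\tau\to\Delta(\bm a)f(\bm a)$. Now divide \eqref{tilt} by its special case $f=\Delta$, for which $L[\Delta]=c_N$. The factor $Z_\tau$ cancels, and in the limit
\[
\frac{L[f]}{c_N}=\frac{\Delta(\bm a)f(\bm a)}{\Delta(\bm a)^2}\ .\qedhere
\]
\end{proof}

\subsection{The sum $\mathbf{S}$}

We prove the Theorem by applying the Lemma to the summands and then to the sum. Fix the spectra $\bm\lambda^{(i)}$ for the moment, and let $\bm Y$ be the diagonal of $\mathbf{S}$.

First take $f(\bm x)=\det(\ex^{\im x_jt_k})$. Then $\Delta(\partial)f=\im^d\Delta(\bm t)\sum_\pi\exp(\im\sum_jx_jt_{\pi(j)})$, the sum running over all permutations. The law of $\bm y$ is invariant under permutations, so the $N!$ terms have the same average, and \eqref{key} reads
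\[
\big\langle\ex^{\im\bm t\cdot\bm y}\big\rangle=\kappa_N\frac{\det(\ex^{\im a_jt_k})}{\Delta(\bm a)\Delta(\bm t)}\qquad\text{for }\Delta(\bm t)\neq0\ .
\]
This is the HCIZ formula. As $\bm Y$ is the sum of $M$ independent diagonals,
\be
\big\langle\ex^{\im\bm t\cdot\bm Y}\big\rangle=\frac{\kappa_N^M}{\Delta(\bm t)^M}\prod_{i=1}^M\frac{\det(\ex^{\im\lambda_j^{(i)}t_k})}{\Delta(\bm\lambda^{(i)})}\ .\label{char}
\ee

Next take $f=\Delta\cdot h$, with $h$ a symmetric Schwartz function. Symmetric $h$ suffice, because both sides of \eqref{jpd} are symmetric in $\bm\nu$. The Lemma gives $\langle\Delta(\partial)f(\bm y)\rangle=c_Nh(\bm a)$, and by continuity this holds for every $\bm a\in\mathbb{R}^N$. Conjugation by a further independent Haar matrix does not change the law of $\mathbf{S}$. Given $\mathbf{S}$, the conjugated matrix is distributed as $\mathbf{X}$ with $\bm a=\bm\nu$. Hence, by Fourier inversion,
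\be
c_N\langle h(\bm\nu)\rangle=\big\langle\Delta(\partial)f(\bm Y)\big\rangle=\frac{\im^d}{(2\pi)^N}\int\de\bm t\,\Delta(\bm t)\hat f(\bm t)\,\big\langle\ex^{\im\bm t\cdot\bm Y}\big\rangle\ ,\label{inversion}
\ee
where, since $f$ is antisymmetric,
\be
\hat f(\bm t)=\int\de\bm\nu\,\ex^{-\im\bm t\cdot\bm\nu}f(\bm\nu)=\frac{1}{N!}\int\de\bm\nu\,h(\bm\nu)\Delta(\bm\nu)\det(\ex^{-\im\nu_jt_k})\ .\label{fhat}
\ee
Insert \eqref{char} and \eqref{fhat} into \eqref{inversion} and use $\im^d/c_N=1/(N!\,\kappa_N)$. The result is \eqref{jpd} for fixed spectra. The integrand in \eqref{inversion} is bounded by $|\Delta(\bm t)\hat f(\bm t)|$, which is integrable and does not depend on the spectra. By Fubini's theorem we may average over them, inside or outside the $\bm t$-integral. This proves the Theorem. \hfill$\square$

\medskip
The case $M=1$ checks the constant. There the $\bm t$-integral of the two determinants is $(2\pi)^NN!\det(\delta(\lambda_j-\nu_k))$. For a fixed spectrum, \eqref{jpd} then puts mass $1/N!$ on each permutation of $\bm\lambda$, as it must.

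\section{The spacing for $N=2$ and $M\to\infty$: both limits are Wigner surmises}\label{secspacing}

Let $N=2$, and let all the $\lambda_j^{(i)}$ be i.i.d.\ with variance $0<\sigma^2<\infty$. In this Section the $\mathbf{U}_i$ may be Haar orthogonal ($\beta=1$) or Haar unitary ($\beta=2$). Let $s=|\nu_1-\nu_2|$. We show that $s/(\sigma\sqrt M)$ converges in law as $M\to\infty$, with respective limiting densities
\be
\Phi_{\mathbf{O}}(x)=x\,\ex^{-x^2/2}\ ,\qquad\Phi_{\mathbf{U}}(x)=\frac{3\sqrt3}{2\sqrt\pi}\,x^2\,\ex^{-3x^2/4}\ ,\qquad x>0\ .\label{scaling}
\ee
Up to scale, these are the Wigner surmises for $\beta=1$ and $\beta=2$.

We use the random-vector argument of \cite{BLV}. The traceless part of the $i$th summand is $\frac12s_i\,\mathbf{n}_i\cdot\bm\sigma$, where $s_i=\lambda_1^{(i)}-\lambda_2^{(i)}$, $\bm\sigma$ is the vector of Pauli matrices, and $\mathbf{n}_i$ is a unit vector independent of $s_i$. For $\beta=1$ only the two real Pauli matrices occur, so $\mathbf{n}_i\in\mathbb{R}^{\beta+1}$ in both cases. The eigenvalues of $\mathbf{v}\cdot\bm\sigma$ are $\pm|\mathbf{v}|$, whence
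\[
s=\Big|\sum_{i=1}^Ms_i\mathbf{n}_i\Big|\ .
\]
Conjugation induces every rotation of $\mathbb{R}^{\beta+1}$, so by Haar invariance $\mathbf{n}_i$ is uniform on the unit sphere. The i.i.d.\ vectors $s_i\mathbf{n}_i$ thus have mean zero and covariance $2\sigma^2/(\beta+1)$ times the identity. By the Central Limit Theorem, $s/(\sigma\sqrt M)$ converges in law to the length of a centered isotropic Gaussian vector with variance $2/(\beta+1)$ per component. This length has density proportional to $x^\beta\ex^{-(\beta+1)x^2/4}$, which gives \eqref{scaling}.

The orthogonal result agrees with Eq.~(41) of \cite{BLV}. The unitary one differs from their Eq.~(51), namely $2x\,\ex^{-x^2}\mathrm{erfi}(x/\sqrt2)$, which therefore does not hold for Haar unitary matrices. That function comes from the covariance $\sigma^2\mathrm{diag}(\frac12,\frac12,1)$, which is what one finds if the polar angle $2t$ of $\mathbf{n}_i$ is taken to be uniform. The Haar weight is $\sin(2t)\,\de t$ on $[0,\pi/2]$, as in the Appendix of \cite{BLV}, and it gives $\langle\cos^22t\rangle=\frac13$ rather than $\frac12$.

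\section{Conclusions}\label{conclusions}

The jpd \eqref{jpd} follows from the single identity \eqref{key}. Applied to the summands, this identity gives the characteristic function of the diagonal of $\mathbf{S}$. Applied to $\mathbf{S}$, it leads back from the diagonal to the eigenvalues. Its proof uses only one spectral invariant, $\mathrm{Tr}\,\mathbf{X}^2$, and needs no Jacobian, no Hessian and no induction on $N$.

The proof also shows where complex entries matter. For real symmetric matrices the right-hand side of \eqref{ward} is doubled. The bracket in \eqref{eigen} then becomes $|\bm y|^2+4\sum_{j<k}X_{jk}^2$, which is not determined by the spectrum. Like the formula of \cite{BLV}, the argument is therefore confined to the unitary case.

\appendix

\section{The jpd as an ordinary function}\label{pointwise}

In the setting of the Theorem, suppose that $\bm\lambda^{(1)}$ has a density and is independent of the other spectra, as in \cite{BLV}. Let $\mathcal{P}_\epsilon$ be the right-hand side of \eqref{jpd} with the factor $\ex^{-\epsilon|\bm t|^2/2}$ inserted in the integral. We show that $\bm\nu$ has a density $\mathcal{P}$, and that $\mathcal{P}_\epsilon\to\mathcal{P}$ almost everywhere as $\epsilon\to0^+$.

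\subsection{Existence of the density}

Condition on everything except $\bm\lambda=\bm\lambda^{(1)}$. Then $\mathbf{S}$ is conjugate to $\mathrm{diag}(\bm\lambda)+\mathbf{B}$ for a fixed hermitian $\mathbf{B}$. Consider the real polynomial map
\[
\bm\lambda\mapsto\Big(\tfrac1k\mathrm{Tr}\,(\mathrm{diag}(\bm\lambda)+\mathbf{B})^k\Big)_{k=1}^N=\Big(\tfrac1k\sum_j\nu_j^k\Big)_{k=1}^N\ .
\]
The determinant of its differential has top-degree part $\det(\lambda_j^{k-1})$, so it is a nonzero polynomial. The map is thus a local diffeomorphism off a null set, and preimages of null sets are null. The power sums send any null set of vectors $\bm\nu$ to a null set. Hence $\bm\nu$ falls in a given null set with probability zero.

\subsection{Removal of the cutoff}

Let $\mu$ be the law of $\bm Y$, now with random spectra, and let $W$ be the antisymmetric distribution $c_N^{-1}\Delta(-\partial)\mu$. The first equality in \eqref{inversion} says that $\mathcal{P}=\Delta\cdot W$. On the open set $\{\Delta\neq0\}$, therefore, $W$ is the locally integrable function $\mathcal{P}/\Delta$. Using \eqref{char} and expanding $\det(\ex^{-\im\nu_jt_k})$, we find
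\[
\mathcal{P}_\epsilon(\bm\nu)=\frac{\Delta(\bm\nu)}{c_N(2\pi)^N}\int\de\bm t\,\ex^{-\im\bm\nu\cdot\bm t-\epsilon|\bm t|^2/2}\,\Delta(\im\bm t)\big\langle\ex^{\im\bm t\cdot\bm Y}\big\rangle=\Delta(\bm\nu)\,(g_\epsilon*W)(\bm\nu)\ ,
\]
where $g_\epsilon$ is the centered Gaussian density with covariance $\epsilon$ times the identity.

Almost every $\bm\nu$ lies in $\{\Delta\neq0\}$ and is a Lebesgue point of $\mathcal{P}/\Delta$. For such a point, choose a smooth $\chi$ with compact support in $\{\Delta\neq0\}$ and equal to $1$ near $\bm\nu$. Since $\chi W$ is an integrable function, $(g_\epsilon*\chi W)(\bm\nu)\to\mathcal{P}(\bm\nu)/\Delta(\bm\nu)$. The remainder is
\[
\big(g_\epsilon*(1-\chi)W\big)(\bm\nu)=\frac1{c_N}\int\Delta(\partial_{\bm x})\big[(1-\chi(\bm x))\,g_\epsilon(\bm\nu-\bm x)\big]\,\mu(\de\bm x)\ .
\]
It tends to zero, because $g_\epsilon$ and each of its derivatives tend to zero uniformly outside any neighborhood of the origin. Hence $\mathcal{P}_\epsilon(\bm\nu)\to\mathcal{P}(\bm\nu)$.

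\end{document}
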